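\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath}

\newcommand{\E}{{\bf E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bt}{\bar\theta}
\newcommand{\proofr}{\noindent{\bf Proof. }}
\newcommand{\done}{\hfill$\blacktriangle$\par\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\begin{document}

\title{Overload in a circle of servers; a short proof of the transition to collective behavior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $k\ge3$ servers on a circle, fed by $k$ independent identical
Poisson flows. Each message joins the less loaded of the two servers adjacent
to its flow. The load is subcritical, and the moment generating function of the
message length is finite near zero and tends to infinity at the end of its
domain. Pechersky and Vvedenskaya stated, with a sketch of proof, that a long
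delay is caused by one flow at low input rates and by all flows together at
rates close to capacity. We give a complete elementary proof for the stationary
network, based on a Lyapunov function and convexity. It also gives the decay
rate of the delay at every subcritical input rate. Three details of the
original formulation have to be corrected, and we show why.
\end{abstract}

\section{Introduction}

This work gives a short proof of an effect found by Pechersky and Vvedenskaya
\cite{PV}: in a circle of servers with dynamic routing, the cause of a long
delay is local in light traffic and collective in heavy traffic.

Large fluctuations under dynamic routing have mostly been studied for
exponential service times and routing by queue length. In \cite{FM} three modes
of overload of two servers are described. In \cite{PuV} a large deviation
principle is proved for several flows, each with its own group of servers. In
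\cite{KSM,JHM} one flow has access to all servers, and the tail of the queue
length is found from moment generating functions. The circle with general
message lengths and routing by workload is the subject of \cite{PV}. Another
geometry is considered in \cite{V}.

The argument of \cite{PV} starts from a large deviation principle for
trajectories on an infinite interval. It then describes the routing of fluid
inputs by an optimization problem and minimizes the rate function over
configurations of flows. The authors present it as a sketch: the reduction to
the large deviation principle and the description of the routing are not
proved. We know of no complete proof in the literature.

Our proof needs none of these steps. Its main point is that the gradient of a
symmetric convex function of the workloads is ordered in the same way as the
workloads. The discontinuous routing rule therefore enters the drift only
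through one explicit function $H$ of the gradient. This function is convex on
each cone with a fixed order of coordinates, so its sign has to be checked only
on multiples of indicators of sets of servers. This gives sharp exponential
moments. The rest is Chernoff's inequality and exponential change of measure.

Several ideas are borrowed. The constants and the comparison with an auxiliary
one-channel system come from \cite{PV}. Lyapunov functions are used to find
decay rates in \cite{VL,JHM}, and smoothed piecewise linear functions are used
for queueing networks in \cite{DSW}. Our smoothing is that of Moreau \cite{M}.
Lemma~\ref{l5} is a version of the classical description of a random walk
conditioned to reach a high level \cite{As,An}; we include its proof.

Section 2 contains the theorems and their complete proof. Section 3 is not
needed for that proof. It shows that our corrections to the formulation of
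\cite{PV} are necessary, and gives a condition under which the original
conditioning event can be kept. All comparisons refer to the arXiv text of
\cite{PV}.

\section{The cyclic network. Main result}

There are $k\ge3$ servers $s_1,\dots,s_k$ of speed 1 and $k$ independent
Poisson flows $f_1,\dots,f_k$ of rate $\lambda$. Indices are taken mod $k$. Let
$w(t)=(w_1(t),\dots,w_k(t))$ be the vector of workloads. A message of $f_i$
joins the less loaded of $s_{i-1}$ and $s_i$, and joins $s_{i-1}$ in case of a
tie. The message lengths are independent copies of $\xi\ge0$. As in \cite{PV},
we assume throughout that for some $\theta_+\in(0,\infty]$
\[
\varphi(\theta)=\E e^{\theta\xi}<\infty\ \ (\theta<\theta_+),\qquad
\lim_{\theta\uparrow\theta_+}\varphi(\theta)=\infty,\qquad
0<\lambda<\hat\lambda=1/\varphi'(0).
\]
We shall see that there is a unique stationary regime. In this regime the
virtual waiting time of $f_i$ is $\omega_i=\min\{w_{i-1}(0),w_i(0)\}$. For
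$d>0$ put $\Gamma_i(n)=\{\omega_i\ge nd\}$, and let $\overline\Gamma_i(n)$ be
its complement.

\subsection{Local and collective fluctuations}

Put $\Lambda(\theta)=\lambda[\varphi(\theta)-1]$. Let $\theta(\lambda,l)$ and
$\theta^*$ be the positive roots of
\[
(l+1)\theta=l\Lambda(\theta)\qquad\mbox{and}\qquad\theta=\Lambda(\theta),
\]
respectively. They exist and are unique, because $\Lambda(\theta)/\theta$
increases from $\lambda/\hat\lambda$ to $\infty$ on $(0,\theta_+)$. Define
\begin{equation}\label{gamma}
\gamma=\min\Big\{k\theta^*,\ \min_{1\le l\le k-2}(l+1)\theta(\lambda,l)\Big\}.
\end{equation}
We speak of the {\it local case} if $2\theta(\lambda,1)$ is strictly smaller
than all other terms in (\ref{gamma}), and of the {\it collective case} if
$k\theta^*$ is.

\begin{theorem}\label{t1}
There exist $0<\lambda_k\le\lambda^k<\hat\lambda$, not depending on $d$, such
that the local case holds for $\lambda<\lambda_k$ and the collective case holds
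for $\lambda>\lambda^k$. For every $d>0$, as $n\to\infty$:
\begin{itemize}
\item[$\blacktriangleright$] in the local case
\begin{itemize}
\item[1)] $\Pr\big(\bigcap_{i=2}^k\overline\Gamma_i(n)\,\big|\,\Gamma_1(n)\big)\to1$,
\item[2)] $-\frac1n\ln\Pr\big(\Gamma_1(n)\cap\bigcap_{i=2}^k\overline\Gamma_i(n)\big)\to2\theta(\lambda,1)d$;
\end{itemize}
\item[$\blacktriangleright$] in the collective case
\begin{itemize}
\item[3)] $\Pr\big(\min_i\omega_i\ge(1-\varepsilon)nd\,\big|\,\Gamma_1(n)\big)\to1$ for every $\varepsilon>0$,
\item[4)] $-\frac1n\ln\Pr\big(\bigcap_{i=1}^k\Gamma_i(n)\big)\to k\theta^*d$.
\end{itemize}
\end{itemize}
\end{theorem}

The thresholds in \cite{PV} are chosen so that the corresponding term is the
strict minimum. Our two cases therefore include the ranges of $\lambda$
considered there.

\subsection{The input processes during a large fluctuation}

Let $\zeta^i(t)$ be the work brought by $f_i$ during $[-t,0]$, that is, during
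the time $t$ before the delay is observed. Its mean slope is
$a^{(0)}=\lambda\varphi'(0)$. In the local case put
\[
a_1=\lambda\varphi'(\theta(\lambda,1)),\qquad a_2=\dots=a_k=a^{(0)},\qquad
T=\frac{d}{a_1/2-1}.
\]
In the collective case put
\[
a_1=\dots=a_k=\lambda\varphi'(\theta^*),\qquad T=\frac{d}{a_1-1}.
\]
Consider the event
\[
\A_{\varepsilon,n}=\Big\{\max_i\sup_{0\le t\le T}
\big|n^{-1}\zeta^i(nt)-a_it\big|<\varepsilon\Big\}.
\]
It says that only $f_1$ is overheated in the local case, and that all flows are
equally overheated in the collective case.

\begin{theorem}\label{t2}
In the local case and in the collective case, for every $d>0$,
\begin{itemize}
\item[1)] $\lim_{n\to\infty}\Pr(\A_{\varepsilon,n}\,|\,\Gamma_1(n))=1$ for every $\varepsilon>0$,
\item[2)] $\lim_{\varepsilon\to0}\lim_{n\to\infty}-\frac1n\ln\Pr(\A_{\varepsilon,n})=\gamma d$.
\end{itemize}
\end{theorem}

These are Theorems 1 and 2 of \cite{PV} with three corrections.

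(a) Item 3) of Theorem~\ref{t1} is stated there with $\varepsilon=0$. In that
form it is always false (Proposition~\ref{p1}).

(b) In the local case Theorem 2 of \cite{PV} has $T=d/(a_1-1)$. This is a
misprint: the calculation in \cite{PV} gives our value.

(c) In \cite{PV} the probability of a long stationary delay is identified,
without proof, with that of an event $\M_n$ for the network started empty, and
Theorem 2 is conditioned on $\M_n$. Both the identification and that version of
the theorem can fail for all small $\lambda$ (Proposition~\ref{p2}). We
therefore condition on the long delay itself. The version with $\M_n$ is also
true, in both cases, when $\gamma<\theta_+$ (Proposition~\ref{p3}).

\subsection{Proof of the theorems}

We write $x=nd$, and $w_{(1)}\ge\dots\ge w_{(k)}$ for the ordered coordinates
of $w$. The letters $c,C$ denote positive constants that do not depend on $n$
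or on time. For $p\in\mathbb{R}^k$ put
\[
H(p)=\sum_{i=1}^k\Lambda\big(\min\{p_{i-1},p_i\}\big)-\sum_{j=1}^kp_j .
\]

\begin{lemma}\label{l1}
Let $K\subset(-\infty,\theta_+)^k$ be compact, convex and invariant under
permutations of coordinates. Suppose that $K$ contains a vector with positive
coordinates, that $0\le q\le p\in K$ implies $q\in K$, and that $H<0$ on
$K\setminus\{0\}$. Then the network has a unique stationary distribution, and
\[
\sup_t\E e^{\langle p,w(t)\rangle}<\infty\qquad(p\in K)
\]
both for the stationary network and for the network started empty.
\end{lemma}

\proofr For a large constant $L$ put
\[
U(w)=\max_{p\in K}\big(\langle p,w\rangle-\tfrac L2|p|^2\big).
\]
The maximizer $p=p(w)$ is the point of $K$ nearest to $w/L$. Hence it is
unique, it is $(1/L)$-Lipschitz in $w$, and it equals $\nabla U(w)$. For
$w\ge0$ it has two further properties.

{\it If $w_i\le w_j$, then $p_i\le p_j$.} Otherwise exchanging $p_i$ and $p_j$
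would give a second maximizer.

{\it If $w_j=0$, then $p_j\le0$.} Otherwise all coordinates of $p$ are
positive, by the first property. Replacing $p_j$ by 0 then gives a better point
of $K$.

By the first property, a message of $f_i$ goes to a server $s_j$ with
$p_j=\min\{p_{i-1},p_i\}$. It changes $U$ by an amount
$\Delta\le p_j\xi+\xi^2/L$. Also $\Delta\le b\xi$, where $b<\theta_+$ bounds
the coordinates in $K$. Hence
$e^\Delta-e^{p_j\xi}\le e^{b\xi}(1-e^{-\xi^2/L})$. By the second property,
service changes $U$ at rate $-\sum_{j:w_j>0}p_j\le-\sum_jp_j$. So for $V=e^U$
the generator $\mathcal{G}$ of $w(t)$ satisfies
\begin{equation}\label{gen}
\frac{\mathcal{G}V(w)}{V(w)}\le H(p(w))+k\lambda\,\E\big[e^{b\xi}(1-e^{-\xi^2/L})\big].
\end{equation}

The set $K$ contains all $p\ge0$ with $|p|\le\rho$, for some $\rho>0$.
Therefore $|p(w)|\,|w|\ge U(w)\ge\rho|w|-L\rho^2/2$, and $|p(w)|\ge\rho/2$
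whenever $|w|\ge L\rho$. By compactness, $H\le-2c$ on
$\{p\in K:|p|\ge\rho/2\}$. By dominated convergence we can fix $L$ so that the
last term of (\ref{gen}) is at most $c$. Then $\mathcal{G}V\le-cV+C$
everywhere, and Dynkin's formula gives
\begin{equation}\label{drift}
\E V(w(t))\le e^{-ct}V(w(0))+C/c .
\end{equation}
Since $\langle p,w\rangle\le U(w)+\mbox{const}$ for $p\in K$, this proves the
bound for the network started empty.

By (\ref{drift}) there is $R$ such that, from any initial state and for all
large $t$, we have $\Pr(w_{(1)}(t)\le R)\ge1/2$, and hence
$\Pr(w(t+R)=0)\ge e^{-k\lambda R}/2$. Thus the empty state is reached almost
surely and is a regeneration point with finite mean cycle. The cycle length has
a density, so $w(t)$ converges in law to a unique stationary distribution. The
bound passes to the limit by Fatou's lemma. \done

Let $S_0$ be a set of servers that gives the minimum in (\ref{gamma}): the arc
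$\{s_k,s_1,\dots,s_l\}$ for the term $(l+1)\theta(\lambda,l)$, and the whole
circle for the term $k\theta^*$. Put $m=|S_0|$, $\bt=\gamma/m$, and
\[
h(w)=\frac{w_{(1)}+w_{(2)}}2,\qquad
g(w)=\begin{cases}w_{(1)}+w_{(3)}&\mbox{in the local case},\\
w_{(1)}+\dots+w_{(k-1)}&\mbox{in the collective case}.\end{cases}
\]

\begin{lemma}\label{l2}
There is a unique stationary regime. The following expectations, with $w=w(t)$,
are bounded in $t$, both in this regime and for the network started empty:
\begin{itemize}
\item[1)] $\E e^{\beta h(w)}$, for every $\beta\in(0,\gamma)$;
\item[2)] in the collective case, $\E e^{\beta[(1+\delta)h(w)-\delta w_{(k)}]}$,
for one fixed $\delta>0$ and every $\beta\in(0,\gamma)$;
\item[3)] in the local and collective cases, $\E e^{\theta'g(w)}$, for some
$\theta'\in(\bt,\theta_+)$.
\end{itemize}
\end{lemma}

\proofr We identify servers and flows with their indices. For a nonempty set
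$S$ of servers, let $e_S$ be the average of the unit vectors $e_j$, $j\in S$.
Let $F(S)$ be the set of flows with both servers in $S$. Then
\[
H(se_S)=|F(S)|\,\Lambda(s/|S|)-s\qquad(s\ge0),
\]
and $|F(S)|\le|S|-1$ unless $S$ is the whole circle. By (\ref{gamma}),
$H(se_S)<0$ for $0<s<\gamma$, and $H(\gamma e_S)\le0$. The last inequality is
strict for $|S|\ge3$ in the local case, and for $|S|<k$ in the collective case.

On a closed cone with a fixed order of coordinates, each
$\min\{p_{i-1},p_i\}$ is a fixed coordinate. So $H$ is convex there. Every
probability vector $q$ is a convex combination of vectors $e_S$ from its own
cone:
\begin{equation}\label{dec}
q=\sum_{j=1}^kj\,(q_{(j)}-q_{(j+1)})\,e_{S_j},
\end{equation}
where $S_j$ carries the $j$ largest coordinates and $q_{(k+1)}=0$. Hence
$H(p)<0$ whenever $p\ge0$ and $0<\sum p_j<\gamma$. Fix
$b\in(\gamma/2,\theta_+)$, which is possible since
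$\gamma/2\le\theta(\lambda,1)$.

1) Apply Lemma~\ref{l1} to $K=\{p:0\le p_j\le b,\ \sum p_j\le\beta\}$. This set
contains the vectors $\beta(e_i+e_{i'})/2$, $i\ne i'$.

2) Put $e'_S=(1+k\delta)e_S-\delta(1,\dots,1)$. For the whole circle
$e'_S=e_S$. For all other $S$ we have $H(\gamma e'_S)<0$ if $\delta$ is small,
by continuity. Fix such a $\delta$ with $\gamma(1+\delta)/2\le b$. By convexity
along rays, $H(se'_S)<0$ for all $S$ and $0<s<\gamma$. Let
\[
K=\Big\{p:\ -\delta\sum_ip_i\le p_j\le b\ \mbox{ for all }j,\ \
0\le\sum_ip_i\le\beta\Big\}.
\]
A nonzero $p\in K$ has $s=\sum p_i>0$. Apply (\ref{dec}) to
$q_j=(p_j/s+\delta)/(1+k\delta)$. It shows that $p$ is a convex combination of
vectors $se'_S$ from one cone, so $H(p)<0$. Lemma~\ref{l1} applies, and $K$
contains the vectors $\beta[(1+\delta)(e_i+e_{i'})/2-\delta e_j]$, $i\ne i'$.

3) In the collective case this follows from 1), because $g\le(k-1)h$ and
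$(k-1)\bt<\gamma$. In the local case let
\[
K_\beta=\Big\{p:\ 0\le p_j\le b,\ \ p_i+p_j\le\tfrac34\beta\ \ (i\ne j),\ \
\sum p_j\le\beta\Big\}.
\]
A point $p\in K_\gamma$ with $\sum p_j=\gamma$ has at least three positive
coordinates. The decomposition (\ref{dec}) of $p/\gamma$ then gives positive
weight to a set with $|S|\ge3$, so $H(p)<0$. Thus the compact sets
$\{p\in K_\beta:\sum p_j\ge\gamma,\ H(p)\ge0\}$ decrease to the empty set as
$\beta\downarrow\gamma$. One of them, with $\gamma<\beta<2b$, is therefore
empty, and Lemma~\ref{l1} applies to this $K_\beta$. It contains all
permutations of $(\beta/2,\beta/4,\beta/4,0,\dots,0)$. Since
$g(w)\le w_{(1)}+(w_{(2)}+w_{(3)})/2$, we can take $\theta'=\beta/2$. \done

The {\it auxiliary system} is one server of speed $m$ fed by the flows of
$F_0=F(S_0)$. Its net input is
\[
Z(t)=\sum_{i\in F_0}\zeta^i(t)-mt,\qquad
\E e^{\theta Z(t)}=e^{t\kappa(\theta)},\quad
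\kappa(\theta)=|F_0|\Lambda(\theta)-m\theta .
\]
Here $\kappa<0$ on $(0,\bt)$, $\kappa(\bt)=0$, and $v=\kappa'(\bt)>0$. Put
$T=md/v$; in the local and collective cases this is the $T$ defined above. The
density $e^{\bt Z(t)}$ {\it tilts} the flows of $F_0$ during $[-t,0]$ and
changes nothing else. The tilted flows are compound Poisson, have exponential
moments, and have mean slope $\Lambda'(\bt)$. Under the tilt $Z$ has mean slope
$v$.

\begin{lemma}\label{l3}
For every $\lambda<\hat\lambda$ and $d>0$ we have
$-\frac1n\ln\Pr(\Gamma_1(n))\to\gamma d$.
\end{lemma}

\proofr The upper bound on the probability follows from $\omega_1\le h(w(0))$
and item 1) of Lemma~\ref{l2}. For the lower bound, tilt with
$t=(1+2\varepsilon)nT$. With tilted probability tending to 1,
\[
(1+\varepsilon)mx\le Z(t)\le(1+3\varepsilon)mx,\qquad w_{(1)}(-t)<x,
\]
and no message arriving in $[-t,0]$ is longer than $\varepsilon x$. The
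original probability of this event is thus at least
$(1-o(1))e^{-\gamma(1+3\varepsilon)x}$.

On this event $\sum_{j\in S_0}w_j(0)\ge Z(t)$, so $w_j(0)\ge(1+\varepsilon)x$
for some $j$. The server $s_j$ received a message during $[-t,0]$. Let the last
one belong to $f_i$. Just after its arrival, the other server of $f_i$ had
workload at least $w_j-\varepsilon x$, by the routing rule. From then on $w_j$
decreased at full speed, so the same inequality holds at time 0. Hence
$\omega_i\ge x$. Finally, by rotation invariance,
$\Pr(\omega_1\ge x)\ge\Pr(\max_i\omega_i\ge x)/k$. \done

Call an event depending on $n$ {\it negligible} if its probability is
$O(e^{-(\gamma+c)x})$ for some $c>0$. By Lemma~\ref{l3}, its conditional
probability given $\Gamma_1(n)$ tends to 0.

\medskip
\noindent{\bf Proof of Theorem~\ref{t1}.} In the local case, on
$\Gamma_1(n)\cap\Gamma_i(n)$ with $i\ne1$, three workloads are at least $x$.
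Then $g(w(0))\ge2x$, which is negligible by item 3) of Lemma~\ref{l2}. This
gives 1), and 2) follows from Lemma~\ref{l3}.

In the collective case, on $\Gamma_1(n)\cap\{w_{(k)}(0)<(1-\varepsilon)x\}$ we
have $(1+\delta)h-\delta w_{(k)}\ge(1+\delta\varepsilon)x$. This is negligible
by item 2) of Lemma~\ref{l2}, with $\beta$ close to $\gamma$. This gives 3). In
4) the upper bound on the probability is Lemma~\ref{l3}. For the lower bound,
apply 3) and Lemma~\ref{l3} with $d/(1-\varepsilon)$ in place of $d$, and let
$\varepsilon\to0$.

It remains to find the thresholds. As $\lambda\uparrow\hat\lambda$ we have
$\theta^*\to0$, while $\theta(\lambda,l)\ge\theta(\hat\lambda,l)>0$. So the
collective case holds near $\hat\lambda$. As $\lambda\to0$, the root
$\theta_1=\theta(\lambda,1)$ tends to $\theta_+$, so
$\varphi(\theta_1)\to\infty$. By Jensen's inequality
$\varphi(2\theta_1/3)\le\varphi(\theta_1)^{2/3}$. Hence
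$k\Lambda(2\theta_1/3)<\Lambda(\theta_1)=2\theta_1$ for small $\lambda$. This
implies $2\theta_1/k<\theta^*$, and $2\theta_1/(l+1)<\theta(\lambda,l)$ for
$2\le l\le k-2$, which is the local case. \done

From now on the local or the collective case is assumed. We show that a long
delay forces an overload of the auxiliary system, and that this overload forces
$\A_{\varepsilon,n}$. For $0<\eta<1$ put
\[
\mathcal{B}_\eta=\Big\{\sup_{t\ge0}Z(t)>(1-\eta)mx\Big\}.
\]

\begin{lemma}\label{l4}
For every $\eta$ the event $\Gamma_1(n)\setminus\mathcal{B}_\eta$ is negligible.
\end{lemma}

\proofr Call a state {\it separated} if all workloads in $S_0$ are positive and
strictly larger than all workloads outside $S_0$. While the state is separated,
the servers of $S_0$ work at total speed $m$ and receive exactly the flows of
$F_0$. In any other state $\sum_{j\in S_0}w_j\le g(w)$. Indeed, then
$\min\{w_k,w_1\}\le w_{(3)}$ in the local case, and $w_{(k)}=0$ in the
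collective case. Put
\[
Y_u=g(w(u-1))+\big(\mbox{work brought by all flows during }(u-1,u]\big).
\]
Service does not increase $g$, and a message increases it by at most its
length. So if the state is not separated at some moment of $[u-1,u]$ and is
separated throughout $(u,u']$, then almost surely
\begin{equation}\label{path}
\sum_{j\in S_0}w_j(u')\le Y_u+\big(\mbox{work brought by $F_0$ during }(u,u']\big)-m(u'-u).
\end{equation}

Let $\varepsilon>0$. Outside a negligible event, $\Gamma_1(n)$ implies
$\sum_{j\in S_0}w_j(0)\ge(1-\varepsilon)mx$. This is trivial in the local case
and was shown above in the collective case. The network has been empty in the
past, so (\ref{path}) gives $Y_{-r}+Z(r)\ge(1-\varepsilon)mx$ for some integer
$r\ge0$. Outside $\mathcal{B}_\eta$ we also have $Z(r)\le(1-\eta)mx$. Take
$0<\theta<\bt$, and $\theta'$ from Lemma~\ref{l2}. The two inequalities give
\begin{equation}\label{chern}
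\theta'Y_{-r}+\theta Z(r)\ge\sigma mx,\qquad
\sigma=\theta'(1-\varepsilon)-(\theta'-\theta)(1-\eta).
\end{equation}
The variable $Y_{-r}$ is independent of $Z(r)$, and
$\E e^{\theta'Y_{-r}}\le C$ by Lemma~\ref{l2}. Hence the probability that
(\ref{chern}) holds for some $r$ is at most
$Ce^{-\sigma mx}\sum_{r\ge0}e^{r\kappa(\theta)}$, and the series converges. As
$\varepsilon\to0$ and $\theta\uparrow\bt$, we have
$\sigma\to\bt+\eta(\theta'-\bt)$. So $\varepsilon$ and $\theta$ can be fixed
with $\sigma m>\gamma$. \done

\begin{lemma}\label{l5}
For every $\varepsilon>0$ there is $\eta$ such that
$\mathcal{B}_\eta\setminus\A_{\varepsilon,n}$ is negligible.
\end{lemma}

\proofr Let $\tau=\inf\{t:Z(t)>(1-\eta)mx\}$, and let $Q$ have density
$e^{\bt Z(\tau)}\mathbb{I}_{\{\tau<\infty\}}$. Then
\[
\Pr(\mathcal{B}_\eta\setminus\A_{\varepsilon,n})\le
e^{-\gamma(1-\eta)x}\,Q(\overline{\A}_{\varepsilon,n}).
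\]
Since $v>0$, the time $\tau$ is finite for the tilted process. So $Q$ is a
probability measure, under which $\zeta$ follows a tilted process until $\tau$
and is then continued by an independent untilted one. Let $\varepsilon'>0$. By
Doob's inequality for exponential martingales, outside an event of probability
$Ce^{-cx}$ all coordinates of both processes stay within $\varepsilon'n$ of
their means on $[0,nT]$. Here $c$ depends on $\varepsilon'$ but not on $\eta$.

Suppose that they do stay so close. If $\tau<nT$, then
\[
(1-\eta)vnT\le Z(\tau)\le v\tau+k\varepsilon'n,
\]
so $nT-\tau\le(\eta T+k\varepsilon'/v)n$. Whether or not $\tau<nT$, it follows
that
\[
|\zeta^i(t)-a_it|\le\big[2\varepsilon'+a_1(\eta T+k\varepsilon'/v)\big]n
\qquad(t\le nT,\ 1\le i\le k).
\]
Choose first $\varepsilon'$ and then $\eta$ so that the bracket is less than
$\varepsilon$ and $\gamma\eta<c$. \done

\noindent{\bf Proof of Theorem~\ref{t2}.} Item 1) follows from
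Lemmas~\ref{l3}--\ref{l5}. In item 2) the probability is a product over the
flows. A flow outside $F_0$ gives a factor tending to 1. Let
$\Lambda^*(y)=\sup_\theta(\theta y-\Lambda(\theta))$. For small $\varepsilon$,
a flow of $F_0$ gives the factor
$\exp\{-nT\Lambda^*(a_1-\varepsilon/T)+o(n)\}$. The upper bound is Chernoff's
inequality for $\zeta^i(nT)$. The lower bound follows by tilting to a slope
slightly above $a_1-\varepsilon/T$ and using the law of large numbers. As
$\varepsilon\to0$ the total exponent tends to
\[
T|F_0|\Lambda^*(a_1)=T|F_0|\big(\bt a_1-\Lambda(\bt)\big)=T\bt v=\gamma d .
\]
\done

\section{The original formulation. Examples}

For exponential lengths with mean $1/\mu$, the roots computed in \cite{PV} give
$\gamma=\min\{2\mu-\lambda,\,k(\mu-\lambda)\}$. So the theorems hold with
$\lambda_k=\lambda^k=\mu(k-2)/(k-1)$. For constant lengths and large $k$ it is
shown in \cite{PV} that a longer arc can give the minimum in (\ref{gamma}).
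Lemma~\ref{l3} gives the decay rate in that range too.

We now turn to corrections (a) and (c).

\begin{prop}\label{p1}
For no $k\ge3$, $\lambda<\hat\lambda$ and $d>0$ does
$\Pr(\bigcap_i\Gamma_i(n)\,|\,\Gamma_1(n))$ tend to $1$.
\end{prop}

\proofr Suppose that it does, and put $\pi_n=\Pr(\Gamma_1(n))$. By
Lemma~\ref{l3}, $\pi_{n+1}\le e^{-\gamma d/2}\pi_n$ for infinitely many $n$.
For large such $n$, our assumption and rotation invariance give
\[
\Pr\big(nd\le w_2(0)=w_{(k)}(0)<(n+1)d\big)\ge c\pi_n .
\]
Fix $y>0$ with $\Pr(\xi\ge y)>0$ and put $N=\lceil d/y\rceil$. Require in
addition that exactly $2N+1$ messages arrive during $(0,d]$, all from $f_1$ and
all of length at least $y$. This costs a constant factor, and it implies
$w_2(d)<nd$.

The functions $t+w_j(t)$ do not decrease and start at $nd$ or above. One of
$s_k,s_1$ receives at least $N+1$ messages. Before the last of them, its
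function has reached $(n+1)d$. By the routing rule, so has the function of the
other server. Thus $w_k(d),w_1(d)\ge nd$. By stationarity
$\Pr(\Gamma_1(n)\setminus\Gamma_2(n))\ge c\pi_n$, a contradiction. \done

For the rest of the section the network starts empty at time 0. The symbols
$\zeta^i$, $Z$, $\A_{\varepsilon,n}$, $\mathcal{B}_\eta$ now refer to the input
during $[0,t]$ instead of $[-t,0]$, which does not change their laws. Let
$X_j(t)$ be the work sent to $s_j$ during $[0,t]$, minus $t$. The event used in
\cite{PV} is
\[
\M_n=\Big\{\sup_tX_k(t)>x,\ \ \sup_tX_1(t)>x\Big\}.
\]
The two servers may cross the level at different times. Very long messages can
make this cheaper than a long delay.

\begin{prop}\label{p2}
Let $\varphi(\theta)=(1-\theta)^{-1/2}$, so that $\xi$ has a gamma
distribution. For every $k\ge3$ and all small $\lambda$ there is
$\gamma'<\gamma$ such that $\Pr(\M_n)\ge e^{-\gamma'x}$ for large $n$. In
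particular $\Pr(\A_{\varepsilon,n}\,|\,\M_n)\to0$ for small $\varepsilon$.
\end{prop}

\proofr As $\lambda\to0$, the equations for the roots give
$1-\theta^*\sim\lambda^2$ and $1-\theta(\lambda,1)\sim\lambda^2/4$. Hence
$\gamma=2-\lambda^2/2+o(\lambda^2)$ and
$a=\Lambda'(\theta^*)\sim1/(2\lambda^2)$. Put $t=x/(a+1)$. Let only $f_1$ bring
messages during $[0,t+2]$, namely:
\begin{itemize}
\item in $[0,1]$, one message, longer than $x+2$;
\item in $(1,t+1]$, messages of total length in $[at-\sqrt x,\,at]$;
\item in $(t+1,t+2]$, one message, longer than $2t+\sqrt x+2$.
\end{itemize}
The first message goes to $s_k$ and keeps $w_k$ above $x-t=at$ until time
$t+2$. So all the others go to $s_1$. Thus $X_k(1)>x$ and
$X_1(t+2)>(a+1)t=x$, and $\M_n$ occurs.

We have $\Pr(\xi>y)=e^{-y+o(y)}$. By tilting with $\theta^*$ and the central
limit theorem, the second requirement has probability
$e^{-\theta^*(a-1)t+o(x)}$, where $(a-1)t=x-2t$. So, up to $o(x)$, the exponent
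of the whole scenario is
\[
x+\theta^*(x-2t)+2t+(k-1)\lambda t=\big(2-\lambda^2+o(\lambda^2)\big)x .
\]
For small $\lambda$ the coefficient of $x$ is less than $\gamma$. The last
assertion follows from item 2) of Theorem~\ref{t2}. \done

Long messages are too rare for this when $\gamma<\theta_+$. That condition
always holds if $\theta_+=\infty$. For any length distribution it holds when
$\lambda$ is close to $\hat\lambda$, since then $\gamma\le k\theta^*\to0$.

\begin{prop}\label{p3}
In the local and collective cases, if $\gamma<\theta_+$, then
$\Pr(\A_{\varepsilon,n}\,|\,\M_n)\to1$ for every $\varepsilon>0$.
\end{prop}

\proofr {\it Lower bound.} Take $b\in(\gamma,\theta_+)$ in the proof of item 1)
of Lemma~\ref{l2}. Then $K$ contains $\beta e_j$. Since $X_j\le w_j$, the event
$\{X_j(nT)>(1+\nu)x\}$ is negligible for each $\nu>0$. On the other hand
$\sum_{j\in S_0}X_j(nT)\ge Z(nT)$, and $\Pr(Z(nT)\ge mx)=e^{-\gamma x+o(n)}$ by
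Cram\'er's theorem. So with probability at least $e^{-\gamma x+o(n)}$ we have
$X_j(nT)>(1-m\nu)x$ for all $j\in S_0$. Rescaling $d$ and letting $\nu\to0$
gives $\Pr(\M_n)\ge e^{-\gamma x+o(n)}$. Negligible events can therefore be
discarded.

{\it Summable bounds.} Let $I(t)$ be the time in $[0,t]$ during which the whole
network is empty. We claim that $\E e^{-\alpha I(t)}\le Ce^{-ct}$ for each
$\alpha>0$. Take $V\ge1$ from Lemma~\ref{l1}. By (\ref{drift}),
$\E_wV(w(R))\le V(w)/2+C_1$ for all large $R$, where $w$ is the initial state.
The set $\{V\le4C_1\}$ is bounded. So we can fix $R$ such that, from this set,
$I(R)\ge1$ with probability at least $e^{-k\lambda R}$. For a large constant
$B$ it follows, both on this set and outside it, that
\[
\E_w\big[e^{-\alpha I(R)}(V(w(R))+B)\big]\le\tfrac34V(w)+B
\le\frac{B+3/4}{B+1}\,(V(w)+B).
\]
Iteration proves the claim.

Put $\tilde w_j=w_j-I$, $\tilde\omega_i=\min\{\tilde w_{i-1},\tilde w_i\}$ and
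$\tilde Y_u=Y_u-mI(u)$. Then $\tilde w_j\ge X_j$, and $\tilde w_j$ decreases at
speed at most 1. By H\"older's inequality and the claim, the expectations in
items 1) and 2) of Lemma~\ref{l2} become $O(e^{-ct})$ when $w(t)$ is replaced
by $\tilde w(t)$. Likewise $\E e^{\theta'\tilde Y_u}\le Ce^{-c_1u}$, with one
$c_1>0$ for all $\theta'$ in a right neighborhood of $\bt$. Fix such a
$\theta'$ with $(\theta'-\bt)m<c_1$.

{\it Reduction to the auxiliary system.} Take $\eta$ from Lemma~\ref{l5} and a
small $\nu>0$. Suppose that $\sup_tX_1(t)>x$. Then some message of a flow
$f_i$, $i\in\{1,2\}$, arrives at a time $t$ with $\tilde\omega_i(t-)+\xi>x$.
The expected number of such messages with $\xi>\nu x$ is at most
\[
2\lambda\varphi(b)\,e^{-\beta x-(b-\beta)\nu x}
\int_0^\infty\E e^{\beta h(\tilde w(t))}\,dt .
\]
Taking $\beta$ close to $\gamma$, we see that their occurrence is negligible.
So we may assume that $\tilde\omega_i(r)\ge(1-2\nu)x$ at the integer time
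$r=\lceil t\rceil$. Rotate the circle so that $i=1$.

Outside a negligible event we then have
$\sum_{j\in S_0}\tilde w_j(r)\ge(1-D\nu)mx$. In the local case this holds with
$D=2$. In the collective case it holds with $D=2+3/\delta$. Indeed, otherwise
$(1+\delta)h(\tilde w(r))-\delta\tilde w_{(k)}(r)\ge(1+\nu)x$, and we sum the
bound from item 2) over $r$. By (\ref{path}), for some integer $u\in[1,r]$,
\[
\tilde Y_u+Z(r)-Z(u)\ge(1-D\nu)mx .
\]
Outside $\mathcal{B}_\eta$ we also have $Z(r)-Z(u)\le(1-\eta)mx+mu$. Let
$\sigma$ be as in (\ref{chern}), with $D\nu$ in place of $\varepsilon$. The
probability that both inequalities hold for some $u\le r$ is at most
\[
Ce^{-\sigma mx}\sum_{1\le u\le r}e^{-c_1u+(\theta'-\theta)mu+(r-u)\kappa(\theta)} .
\]
For $\theta<\bt$ close to $\bt$ and small $\nu$, the series converges and
$\sigma m>\gamma$.

By Lemma~\ref{l5} we conclude that, outside a negligible event,
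$\sup_tX_1(t)>x$ implies the event $\A_{\varepsilon,n}$ rotated from $f_1$ to
$f_i$, for some $i\in\{1,2\}$. In the same way $\sup_tX_k(t)>x$ implies it for
some $i\in\{k,1\}$. In the collective case all rotations of
$\A_{\varepsilon,n}$ coincide. In the local case they are disjoint for small
$\varepsilon$, so $i=1$ on $\M_n$. \done

\end{document}
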